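\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Linear Rates of Higher Order Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher order matching pursuit (HoMP) learns a tensor by adding one rank-one term per iteration. Yang, Mehrkanoon and Suykens proved that it converges linearly, and observed that a better selection of the rank-one terms improves their rate. We determine the limit of this improvement. For every order $N\geq3$, we construct a fully observed $n\times\cdots\times n$ tensor on which HoMP with exact selection, that is, greedy rank-one deflation, multiplies the cost by the same factor $1-\Theta(n^{-(N-1)})$ at each of infinitely many iterations. Earlier sharpness results concern a single iteration. For multilinear multitask learning with condition number $\kappa$ and selection ratio $\beta$, the worst-case number of iterations for accuracy $\epsilon$ is $\Theta(\kappa\beta^{-2}n^{N-1}\log(1/\epsilon))$. We also prove lower bounds for the relaxed and orthogonal variants and for robust losses. The main tool is a packing theorem: $\Omega(n^{N-1})$ small tensors can be placed in one tensor whose spectral norm is exactly the largest of their norms, although a direct sum has room for only $O(n)$ of them.
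\end{abstract}

\section{Introduction}
A simple way to fit a tensor to data is to build it from rank-one terms, one at a time. Following matching pursuit \cite{mallat} and its matrix version \cite{wang}, Yang, Mehrkanoon and Suykens \cite{yms} proposed higher order matching pursuit (HoMP). Each iteration selects a rank-one tensor whose correlation with the gradient is within a ratio $\beta$ of the best possible, and then updates the weights in one of four ways. They proved linear convergence for tensor completion and multilinear multitask learning (MLMTL), with least squares and with robust losses.

Their rate deteriorates quickly with the size of the tensor. For completion of an $n\times\cdots\times n$ tensor of even order $N\geq4$, their selection subroutine is shown to reduce the cost by a factor $1-n^{-(3N/2-2)}$. They remark that better selection methods would improve all their rates \cite[Remark 1]{yms}. Exact selection, which is NP-hard \cite{hillar}, gives the factor $1-n^{-(N-1)}$, and this has the right order for one iteration \cite{li,kozhasov}.

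A slow iteration, however, does not imply a slow method. For fully observed matrices the factor $1-1/n$ is attained in one iteration, yet the method terminates after $n$ iterations. Nor can the long-run rate be found by bounding the error of best low rank approximation, because every tensor is a sum of $n^{N-1}$ rank-one terms. A lower bound has to follow the exact solutions of infinitely many tensor singular value problems, each depending on the previous ones.

In this paper we construct tensors for which this can be done. For fixed $N\geq3$ and large $n$, we count the iterations needed in the worst case to reduce the cost to $\epsilon\leq1/4$ times its initial value. The results are the following.
\begin{enumerate}
\item We pack $\Omega(n^{N-1})$ small tensors into one tensor so that they do not interact in the selection step (Theorem \ref{th:pack}).
\item On one fully observed tensor, HoMP with exact selection has the factor $1-\Theta(n^{-(N-1)})$ at every iteration (Theorem \ref{th:tc}). The lower bound extends to the robust losses listed in \cite{yms} (Corollary \ref{cor:loss}).
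\item For MLMTL with condition number $\kappa$, the line search and fixed step updates need $\Theta(\kappa\beta^{-2}n^{N-1}\log(1/\epsilon))$ iterations, with constants depending only on $N$ (Theorem \ref{th:ml}). The same holds for the relaxed update when $\epsilon$ is small enough (Theorem \ref{th:rmp}).
\item For every fixed $\beta<1$, the orthogonal update needs $\Theta(\min\{n^{N-1}\log(1/\epsilon),n^N\})$ iterations on fully observed tensors. With exact selection, this holds for general least squares costs of any fixed condition number $\kappa>1$ (Theorem \ref{th:omp}).
\end{enumerate}

Sect. \ref{sec:pre} fixes the notation, and Sect. \ref{sec:form} states the learning problems. Sect. \ref{sec:mp} recalls the methods, discusses related work and proves the packing theorem. The lower bounds are derived in Sect. \ref{sec:lc}, and Sect. \ref{sec:con} concludes.

\subsection{Preliminaries on tensors}\label{sec:pre}
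The order $N\geq3$ is fixed, and $\mathbb T_q:=(\mathbb R^q)^{\otimes N}$. The letters $c,C$ denote positive constants that depend only on $N$ and may change from line to line. For a matrix $\mathbf H$, we abbreviate the mode-$1$ product $\mathcal A\times_1\mathbf H$ to $\mathbf H\mathcal A$.

\subsubsection{Atoms and the spectral norm}
An \emph{atom} is a rank-one tensor of unit Frobenius norm. The spectral norm $\|\mathcal A\|_2$ is the maximum of $\langle\mathcal A,\mathcal S\rangle$ over atoms $\mathcal S$, and a maximizer is a \emph{best atom} of $\mathcal A$. We call $\mathcal A+\mathcal A'$ a \emph{direct sum} if $\mathcal A\in\bigotimes_iV_i$ and $\mathcal A'\in\bigotimes_iV_i'$ with $V_i\perp V_i'$ for all $i$. If moreover $\|\mathcal A\|_2>\|\mathcal A'\|_2$, then the sum has the same spectral norm and the same best atoms as $\mathcal A$. This follows from the Cauchy--Schwarz inequality in two of the modes.

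\subsubsection{Kronecker product}
The bilinear map $\boxtimes:\mathbb T_2\times\mathbb T_q\to\mathbb T_{2q}$ sends $\bigotimes_i\mathbf x_i$ and $\bigotimes_i\mathbf y_i$ to the rank-one tensor whose $i$-th factor is $\mathbf x_i\otimes\mathbf y_i\in\mathbb R^{2q}$. It satisfies $\langle\mathcal G\boxtimes\mathcal P,\mathcal G'\boxtimes\mathcal P'\rangle=\langle\mathcal G,\mathcal G'\rangle\langle\mathcal P,\mathcal P'\rangle$.

\subsubsection{Contractions}
For $\mathbf u=(\mathbf u_1,\ldots,\mathbf u_N)$, write $\mathcal A(\mathbf u):=\langle\mathcal A,\bigotimes_i\mathbf u_i\rangle$. Let $\mathcal A[\mathbf u]_i$ be the vector obtained by contracting $\mathcal A$ with $\mathbf u_j$ in every mode $j\neq i$. Define
\[
Z_i(\mathcal A):=\{\mathcal A[\mathbf u]_i:\|\mathbf u_j\|\leq1\text{ for all }j\},\qquad
\mu(\mathcal A,\mathcal A'):=\max_i\ \max_{\mathbf z\in Z_i(\mathcal A),\,\mathbf z'\in Z_i(\mathcal A')}|\langle\mathbf z,\mathbf z'\rangle|.
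\]
The set $Z_i(\mathcal A)$ lies in the ball of radius $\|\mathcal A\|_2$ and is closed under multiplication by scalars in $[-1,1]$. The function $\mu$ is a seminorm in each argument.

A \emph{slice} of $\mathcal A$ is a matrix obtained by contracting $N-2$ modes with vectors of length at most one. Let $\nu(\mathcal A)$ be the largest Frobenius norm of a slice. For a partition $\Pi$ of the modes into $|\Pi|$ parts, $\|\mathcal A\|_\Pi$ is the spectral norm after each part has been merged into one mode. Thus $\nu(\mathcal A)=\max_{|\Pi|=N-1}\|\mathcal A\|_\Pi$. For $\mathcal A\in\mathbb T_q$, splitting one mode off a part lowers this norm by a factor of at most $\sqrt q$, as one sees by expanding the test vector along that mode. Hence
\begin{equation}\label{eq:partition}
\|\mathcal A\|_\Pi\leq q^{(N-1-|\Pi|)/2}\nu(\mathcal A)\qquad\text{if }|\Pi|\leq N-1.
\end{equation}

\subsubsection{Gaussian estimates}
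The Gaussian width of $Z\subset\mathbb R^q$ is $w(Z):=\mathbb E\sup_{\mathbf z\in Z}\langle\mathbf g,\mathbf z\rangle$, where $\mathbf g$ is standard Gaussian. Lata\l a \cite[Theorem 2]{latala} proved that, for all $\mathcal A\in\mathbb T_q$ and $p\geq2$,
\begin{equation}\label{eq:latala}
w(Z_i(\mathcal A))\leq Cp^{(1-N)/2}\sum\nolimits_\Pi p^{|\Pi|/2}\|\mathcal A\|_\Pi .
\end{equation}
Let $\boldsymbol\Gamma$ be a $q\times q$ standard Gaussian matrix, and let $\mathbf O$ be a Haar orthogonal matrix. For a symmetric subset $Z$ of the unit ball and a bounded set $\mathfrak M$ of matrices,
\begin{equation}\label{eq:gauss}
\mathbb E\sup_{\mathbf z,\mathbf z'\in Z}|\mathbf z^\top\boldsymbol\Gamma\mathbf z'|\leq Cw(Z),\qquad
\mathbb E\sup_{\mathbf M\in\mathfrak M}|\langle\mathbf O,\mathbf M\rangle|\leq\frac C{\sqrt q}\,\mathbb E\sup_{\mathbf M\in\mathfrak M}|\langle\boldsymbol\Gamma,\mathbf M\rangle|.
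\end{equation}
The first bound is Chevet's inequality \cite[Sect. 8.7]{vershynin}. The second is the comparison of Marcus and Pisier \cite{marcus}. It follows from Jensen's inequality, because the polar factor $\mathbf O$ of $\boldsymbol\Gamma$ satisfies $\mathbb E[\boldsymbol\Gamma\mid\mathbf O]=\gamma_q\mathbf O$ with $\gamma_q\geq c\sqrt q$.

\section{Problem Formulation}\label{sec:form}
We minimize a cost function $F$ on $\mathbb T_n$. All costs in this paper have minimum value zero.

\subsection{Tensor completion}
Given the entries of $\mathcal B$ on an index set $\Omega$, the least squares cost is $F(\mathcal W)=\frac12\|\mathcal W_\Omega-\mathcal B_\Omega\|_F^2$. For this problem we set $\kappa=1$. Our examples are \emph{fully observed}, meaning that $\Omega$ contains every index.

\subsection{Multilinear multitask learning (MLMTL)}
There are $n^{N-1}$ tasks, whose weight vectors $\mathbf w^t\in\mathbb R^n$ are the mode-$1$ fibers of $\mathcal W$. Task $t$ has $n_t$ samples, and
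\[
F(\mathcal W)=\tfrac12\sum\nolimits_tn_t^{-1}\|\mathbf X^t\mathbf w^t-\mathbf y^t\|^2 .
\]
We call a quadratic cost \emph{$\kappa$-conditioned} if the eigenvalues of its Hessian lie in $[1,\kappa]$. Our examples use a positive definite matrix $\mathbf H$ and a tensor $\mathcal B$ with fibers $\mathbf b^t$, and take $n_t=n$, $\mathbf X^t=\sqrt n\,\mathbf H^{1/2}$ and $\mathbf y^t=\mathbf X^t\mathbf b^t$. Then
\begin{equation}\label{eq:cost}
F(\mathcal W)=\tfrac12\langle\mathcal W-\mathcal B,\mathbf H(\mathcal W-\mathcal B)\rangle .
\end{equation}
These problems satisfy the positive definiteness assumption of \cite[Theorem 2]{yms}. The case $\mathbf H=\mathbf I$ is fully observed completion.

\section{Higher Order Matching Pursuit}\label{sec:mp}
The methods of \cite{yms} start from $\mathcal W^{(0)}=0$. Iteration $k=0,1,\ldots$ selects an atom with
\begin{equation}\label{eq:select}
\langle\nabla F(\mathcal W^{(k)}),\mathcal S^{(k)}\rangle\geq\beta\|\nabla F(\mathcal W^{(k)})\|_2,
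\end{equation}
where $0<\beta\leq1$. The next iterate $\mathcal W^{(k+1)}$ is
\begin{enumerate}
\item the minimizer of $F$ on $\mathcal W^{(k)}+\mathbb R\mathcal S^{(k)}$ (HoMP-LS);
\item the minimizer of $F$ on ${\rm span}\{\mathcal W^{(k)},\mathcal S^{(k)}\}$ (HoRMP-LS);
\item the minimizer of $F$ on ${\rm span}\{\mathcal S^{(0)},\ldots,\mathcal S^{(k)}\}$ (HoOMP-LS); or
\item $\mathcal W^{(k)}-L^{-1}\langle\nabla F(\mathcal W^{(k)}),\mathcal S^{(k)}\rangle\mathcal S^{(k)}$, with the Lipschitz constant $L=\kappa$ (HoMP-G).
\end{enumerate}
A \emph{run} is any sequence generated in this way. Selection is \emph{exact} if $\beta=1$. The benchmark for our lower bounds is the following standard estimate, obtained by the argument of \cite{yms}.

\begin{proposition}[Upper bound]\label{pr:upper}
For tensor completion and for $\kappa$-conditioned costs, every run of the four methods satisfies
\[
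F(\mathcal W^{(k+1)})\leq\Big(1-\frac{\beta^2}{\kappa n^{N-1}}\Big)F(\mathcal W^{(k)}).
\]
HoOMP-LS reaches $F=0$ within $n^N$ iterations.
\end{proposition}
\begin{IEEEproof}
Each update lowers $F$ by at least $\langle\nabla F,\mathcal S^{(k)}\rangle^2/(2\kappa)$. Testing the longest fiber gives $n^{N-1}\|\nabla F\|_2^2\geq\|\nabla F\|_F^2\geq2F$. In HoOMP-LS the gradient is orthogonal to all earlier atoms, so the atoms are linearly independent until the gradient vanishes.
\end{IEEEproof}

\subsection{Related work}
The smallest value of $\|\mathcal A\|_2/\|\mathcal A\|_F$ is the best rank-one approximation ratio, which Qi \cite{qi} used to bound the rate of greedy deflation. For fixed $N$ its order is $n^{-(N-1)/2}$ \cite{li,kozhasov}. These are the closest earlier sharpness results. They exhibit a tensor on which one iteration is slow, and do not control the later residuals. We know of no earlier matching lower bound for the long-run rate. Klusowski and Siegel \cite{klusowski} determined the sharp algebraic rate of matching pursuit in Hilbert space by designing the dictionary, whereas our dictionary is prescribed.

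Stegeman and Comon \cite{stegeman} showed that one deflation step sends a generic $2\times2\times2$ tensor to a rank-three tensor with vanishing hyperdeterminant. We use a member of this class that deflation reproduces up to rotation and scaling. Our other small examples are adapted from convex optimization. One is the zigzag of steepest descent, whose version for inexact directions appears in \cite{deklerk}. The other is the tridiagonal quadratic used in first-order lower bounds \cite{nesterov}.

Any two atoms in one of the lists below are orthogonal in at least two modes. Such \emph{two-orthogonal} families were studied in \cite{vannieuwenhoven,ribot}. Ribot, Horobet, Seigal and Teixeira Turatti \cite{ribot} showed that their maximal size is $n^{N-1}$, and that each term of a two-orthogonal sum is a \emph{critical} rank-one approximation of the sum. It need not be a best one: the coordinate atoms of $\mathbb T_2$ indexed by the binary words of even parity sum to a tensor of spectral norm $2^{N/2-1}>1$ (see \cite[Example 2.15]{ribot}). We apply this parity pattern recursively and rotate its blocks at random. This gives global optimality at the cost of a constant factor in the size of the family.

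\subsection{Controlling the selection step \eqref{eq:select}}
The goal of this subsection is the following result.

\begin{theorem}[Packing]\label{th:pack}
There is an integer $q_0=q_0(N)$ with the following property. Let $r\geq0$, $q=2^rq_0$ and $m=2^{(N-1)r}$. Then $\mathbb T_q$ contains $2^rm$ orthonormal atoms, arranged in $2^r$ lists of length $m$, such that the following holds for each list $(\mathcal P_0,\ldots,\mathcal P_{m-1})$. If $\mathcal G_0,\ldots,\mathcal G_{m-1}\in\mathbb T_2$ satisfy
\begin{equation}\label{eq:variation}
s:=\max_a\|\mathcal G_a\|_2>0,\qquad\sum_{a=1}^{m-1}\|\mathcal G_a-\mathcal G_{a-1}\|_2\leq5s,
\end{equation}
then $\|\sum_a\mathcal G_a\boxtimes\mathcal P_a\|_2=s$. The best atoms of this sum are exactly the tensors $\mathcal S\boxtimes\mathcal P_a$ such that $\mathcal S$ is an atom and $\langle\mathcal G_a,\mathcal S\rangle=s$.
\end{theorem}

We first show that tensors with nearly orthogonal contractions can be combined with no increase at all in the spectral norm. This is what prevents losses from accumulating in the recursion.

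\begin{lemma}\label{le:glue}
There is $\eta_0=\eta_0(N)>0$ with the following property. Split the space of each mode $i$ orthogonally as $V_i^0\oplus V_i^1$. Let $b$ range over the words in $\{0,1\}^N$ of one parity, and let $\mathcal A_b$ lie in the block $\bigotimes_iV_i^{b_i}$. Suppose that $\|\mathcal A_b\|_2\leq1$, and that $\mu(\mathcal A_b,\mathcal A_{b'})\leq\eta_0$ for $b\neq b'$. Then $\mathcal A=\sum_b\mathcal A_b$ satisfies $\|\mathcal A\|_2\leq1$, and every atom $\mathcal S$ with $\langle\mathcal A,\mathcal S\rangle=1$ lies in one of these blocks.
\end{lemma}
\begin{IEEEproof}
Suppose that $\sigma:=\|\mathcal A\|_2\geq1$, and let $\mathbf u_1,\ldots,\mathbf u_N$ be unit vectors with $\mathcal A(\mathbf u)=\sigma$. It suffices to show that $\bigotimes_i\mathbf u_i$ lies in one of the blocks.

We first show that it is close to one. Optimality gives $\mathcal A[\mathbf u]_i=\sigma\mathbf u_i$, so
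\[
\mathbf u_i=\sum\nolimits_b\mathbf v_{b,i},\qquad\mathbf v_{b,i}:=\mathcal A_b[\mathbf u]_i/\sigma\in Z_i(\mathcal A_b).
\]
Fix $b$ with $\tau:=\mathcal A_b(\mathbf u)/\sigma\geq2^{1-N}$, and write $\mathbf v_i=\mathbf v_{b,i}$. Then $\tau=\langle\mathbf v_i,\mathbf u_i\rangle\leq1$ for every $i$, and
\begin{equation}\label{eq:replace}
|\langle\mathbf z,\mathbf u_i-\mathbf v_i\rangle|\leq2^{N-1}\eta_0\qquad\text{for all }\mathbf z\in Z_i(\mathcal A_b).
\end{equation}
Taking $\mathbf z=\mathbf v_i$ gives $\|\mathbf v_i\|^2\leq\tau+C\eta_0$. Using \eqref{eq:replace} to replace $\mathbf u_i$ by $\mathbf v_i$ in one mode after another, we get
\[
\tau\leq\mathcal A_b(\mathbf u)\leq\mathcal A_b(\mathbf v)+C\eta_0\leq\|\mathbf v_1\|\|\mathbf v_2\|\|\mathbf v_3\|+C\eta_0\leq\tau^{3/2}+C\eta_0 .
\]
Since $\tau\geq2^{1-N}$, this forces $1-\tau\leq C\eta_0$. Hence $\|\mathbf u_i-\mathbf v_i\|^2=1-2\tau+\|\mathbf v_i\|^2\leq C\eta_0$. For $b'\neq b$ and $\mathbf z\in Z_i(\mathcal A_{b'})$, it follows that
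\begin{equation}\label{eq:other}
|\langle\mathbf z,\mathbf u_i\rangle|\leq|\langle\mathbf z,\mathbf v_i\rangle|+\|\mathbf u_i-\mathbf v_i\|\leq C\sqrt{\eta_0}.
\end{equation}

Now let $\mathbf u_i^\perp$ be the component of $\mathbf u_i$ in $V_i^{1-b_i}$, and put $d:=\max_i\|\mathbf u_i^\perp\|$. Then $\mathcal A_b(\mathbf u)\leq\sqrt{1-d^2}$. Each $b'\neq b$ differs from $b$ in at least two positions $j,l$. Thus $\mathcal A_{b'}(\mathbf u)$ is unchanged when $\mathbf u_j,\mathbf u_l$ are replaced by $\mathbf u_j^\perp,\mathbf u_l^\perp$. Applying \eqref{eq:other} in a third mode gives $|\mathcal A_{b'}(\mathbf u)|\leq C\sqrt{\eta_0}\,d^2$. Therefore
\[
1\leq\sigma\leq1-d^2/2+C\sqrt{\eta_0}\,d^2 .
\]
For small $\eta_0$ this implies $d=0$.
\end{IEEEproof}

We now define the lists. Level $0$ has one list, consisting of one atom of $\mathbb T_{q_0}$. Suppose that level $r$ has been built in $\mathbb T_q$, where $q=2^rq_0$. Write $\mathbb R^{2q}=V^0\oplus V^1$, with both summands copies of $\mathbb R^q$. For each $b\in\{0,1\}^N$ choose orthogonal $q\times q$ matrices $\mathbf O_{b,1},\ldots,\mathbf O_{b,N}$. Let $R_b:\mathbb T_q\to\mathbb T_{2q}$ apply $\mathbf O_{b,i}$ in mode $i$ and place the result in the block $\bigotimes_iV^{b_i}$.

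Each list of level $r$ produces two lists of level $r+1$. The first concatenates its images under the maps $R_b$ with $b$ of even parity, in lexicographic order of $b$. The second does the same for odd parity. The atoms of each level are orthonormal, and their numbers are as stated in Theorem \ref{th:pack}.

Let $\mathfrak I_r$ consist of zero and all sums of consecutive atoms from one list of level $r$. Then $\log|\mathfrak I_r|\leq C(r+1)$. Every member of $\mathfrak I_{r+1}$ has the form $\sum_bR_b\mathcal T_b$, where $b$ ranges over one parity and $\mathcal T_b\in\mathfrak I_r$.

\begin{lemma}\label{le:rotate}
Let $0<\eta\leq\eta_0$. If $q_0$ is large enough in terms of $N$ and $\eta$, the orthogonal matrices can be chosen so that, at every level $r$,
\begin{equation}\label{eq:incoherent}
\mu(R_b\mathcal T,R_{b'}\mathcal T')\leq\eta\qquad\text{for all }b\neq b'\text{ and }\mathcal T,\mathcal T'\in\mathfrak I_r .
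\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\nu_0=1$ and $\nu_{r+1}=\sqrt2\,\nu_r+C_0$, where $C_0=C_0(N)$ is specified below. Then $\nu_r\leq(1+3C_0)2^{r/2}$. Along with \eqref{eq:incoherent}, we prove by induction that
\begin{equation}\label{eq:invariant}
\|\mathcal T\|_2\leq1\quad\text{and}\quad\nu(\mathcal T)\leq\nu_r\qquad\text{for all }\mathcal T\in\mathfrak I_r .
\end{equation}
This holds at level $0$. Assume it at level $r$, and draw the $\mathbf O_{b,i}$ independently from the Haar measure.

\emph{Slices.} Let $X_1$ be the largest absolute inner product between a slice of $R_b\mathcal T$ and a slice of $R_{b'}\mathcal T'$ with the same two free modes, over all $b\neq b'$ and $\mathcal T,\mathcal T'\in\mathfrak I_r$. Consider, for example, the free modes $1,2$. The inner product vanishes unless $(b_1,b_2)=(b_1',b_2')$. In that case it equals
\[
\langle\mathbf O_{b,1}^\top\mathbf O_{b',1},\mathbf M\rangle,\qquad\mathbf M=\mathbf Y\mathbf O_{b,2}^\top\mathbf O_{b',2}\mathbf Y'^\top,
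\]
where $\mathbf Y,\mathbf Y'$ are slices of $\mathcal T,\mathcal T'$. By \eqref{eq:invariant}, $\|\mathbf M\|_F\leq\|\mathbf Y\|_F\|\mathbf Y'\|_2\leq\nu_r$.

Condition on the matrices of mode $2$. The matrix $\mathbf M$ is multilinear in $2(N-2)$ vectors from the unit ball of $\mathbb R^q$. Restricting them to a $1/(4N)$-net lowers $\sup|\langle\boldsymbol\Gamma,\mathbf M\rangle|$ by a factor of at most two. This leaves at most $e^{Cq}$ matrices, including all choices of $\mathcal T,\mathcal T'$. Hence $\mathbb E\sup|\langle\boldsymbol\Gamma,\mathbf M\rangle|\leq C\nu_r\sqrt q$. The matrix $\mathbf O_{b,1}^\top\mathbf O_{b',1}$ is Haar distributed, so \eqref{eq:gauss} and a sum over words and modes give
\[
\mathbb EX_1\leq C_1\nu_r .
\]
Here $C_1$ depends only on $N$, and not on $C_0$ or $q_0$. We set $C_0:=3\cdot4^NC_1$.

\emph{Contractions to vectors.} Assume $q_0\geq4$, and put $\delta:=q_0^{-1/(N-1)}$ and $p:=\delta q$. Then $p\geq2^{r+1}$ and $\nu_r\leq C\delta^{(N-1)/2}\sqrt q$. By \eqref{eq:partition}, \eqref{eq:latala} and \eqref{eq:invariant}, every $\mathcal T\in\mathfrak I_r$ satisfies
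\[
w(Z_i(\mathcal T))\leq C\Big(\sqrt p+\sum_{j=1}^{N-1}(q/p)^{(N-1-j)/2}\nu_r\Big)\leq C\big(\sqrt p+\delta^{-(N-2)/2}\nu_r\big)\leq C\sqrt{\delta q}.
\]
These sets lie in the unit ball. By Gaussian concentration, taking their union over $\mathcal T$ adds at most $C\sqrt{\log|\mathfrak I_r|}\leq C\sqrt p$ to the bound on the width. Let $X_2$ be the maximum of the left side of \eqref{eq:incoherent}. Each inner product in its definition is either zero or of the form $\mathbf z^\top\mathbf O_{b,i}^\top\mathbf O_{b',i}\mathbf z'$, with $\mathbf z,\mathbf z'$ in this union. Thus \eqref{eq:gauss} gives $\mathbb EX_2\leq C\sqrt\delta$. This is at most $\eta/3$ for large $q_0$, uniformly in $r$.

\emph{The next level.} By Markov's inequality, some choice of the matrices has both $X_1\leq3C_1\nu_r$ and $X_2\leq\eta$. Fix it, so that \eqref{eq:incoherent} holds. Let $\mathcal T=\sum_bR_b\mathcal T_b\in\mathfrak I_{r+1}$. Lemma \ref{le:glue} gives $\|\mathcal T\|_2\leq1$. Contract the modes $j=3,\ldots,N$ of $\mathcal T$ with vectors $(\mathbf u_j^0,\mathbf u_j^1)\in V^0\oplus V^1$ of length at most one. The resulting slice has squared Frobenius norm at most
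\[
\nu_r^2\sum_b\prod_{j=3}^N\|\mathbf u_j^{b_j}\|^2+4^NX_1\leq2\nu_r^2+C_0\nu_r\leq\nu_{r+1}^2,
\]
because each $(b_3,\ldots,b_N)$ extends to exactly two words of a given parity. The other pairs of free modes are treated identically. This proves \eqref{eq:invariant} at level $r+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:pack}]
Apply Lemma \ref{le:rotate} with $\eta=\eta_0/(36\cdot4^N)$. We prove the following claim by induction on the level. If $\|\mathcal G_a\|_2\leq1$ for all $a$ and $\sum_a\|\mathcal G_a-\mathcal G_{a-1}\|_2\leq5$, then $\mathcal A=\sum_a\mathcal G_a\boxtimes\mathcal P_a$ has spectral norm at most one, and an atom having inner product one with $\mathcal A$ is of the form $\mathcal S\boxtimes\mathcal P_a$.

At level $0$, the tensor $\mathcal A$ is a copy of $\mathcal G_0$, embedded isometrically in each mode, and the claim is clear. At level $r+1$, write $\mathcal A=\sum_b\mathcal A_b$ according to the blocks $\bigotimes_i(\mathbb R^2\otimes V^{b_i})$. Up to an isometry in each mode, the induction hypothesis applies to every $\mathcal A_b$. If block $b$ occupies the positions $a_0,\ldots,a_1$, summation by parts gives
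\[
\mathcal A_b=\mathcal G_{a_0}\boxtimes\sum_{j=a_0}^{a_1}\mathcal P_j+\sum_{a=a_0+1}^{a_1}(\mathcal G_a-\mathcal G_{a-1})\boxtimes\sum_{j=a}^{a_1}\mathcal P_j .
\]
Expand the left factors in the $2^N$ coordinate atoms $\mathcal E$ of $\mathbb T_2$. This writes $\mathcal A_b$ as a combination of tensors $\mathcal E\boxtimes R_b\mathcal T$ with $\mathcal T\in\mathfrak I_r$, and the absolute values of the coefficients sum to at most $6\cdot2^N$. The set $Z_i(\mathcal E\boxtimes R_b\mathcal T)$ is $Z_i(R_b\mathcal T)$ tensored with a coordinate vector. Hence \eqref{eq:incoherent} and the seminorm property give $\mu(\mathcal A_b,\mathcal A_{b'})\leq36\cdot4^N\eta=\eta_0$. Lemma \ref{le:glue} and the induction hypothesis now prove the claim.

Finally, scale the coefficients so that $s=1$. Orthonormality gives $\langle\mathcal A,\mathcal S\boxtimes\mathcal P_a\rangle=\langle\mathcal G_a,\mathcal S\rangle$, and the theorem follows.
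\end{IEEEproof}

\section{Convergence Rate Analysis}\label{sec:lc}
Throughout this section $n\geq4q_0$. We take the largest $r$ with $q=2^rq_0\leq n/4$, and regard $\mathbb T_{2q}$ as a subspace of $\mathbb T_n$. The length $m$ and the number $2^r$ of the lists satisfy
\begin{equation}\label{eq:size}
cn^{N-1}\leq m\leq n^{N-1},\qquad2^rm\geq cn^N .
\end{equation}
Subsection \ref{sec:ls} treats least squares costs, and subsection \ref{sec:loss} treats robust losses.

\subsection{Least squares}\label{sec:ls}
We take a small tensor that one iteration reproduces up to rotation and scaling, and make the method visit $m$ copies of it in turn.

Fix $\beta$, $\kappa$ and one of the methods HoMP-LS and HoMP-G. Let $\mathbf D$ be a diagonal $2\times2$ matrix with diagonal entries in $[1,\kappa]$. A \emph{seed} consists of a nonzero $\mathcal G\in\mathbb T_2$, an atom $\mathcal S\in\mathbb T_2$, a number $0<\theta<1$ and a map $Q$ such that
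\begin{equation}\label{eq:seed}
\langle\mathcal G,\mathcal S\rangle\geq\beta\|\mathcal G\|_2,\qquad\mathcal G-\alpha\mathbf D\mathcal S=\theta Q\mathcal G .
\end{equation}
Here $Q$ applies an orthogonal matrix in each mode and commutes with $\mathbf D$. The step is $\alpha=\langle\mathcal G,\mathcal S\rangle/\langle\mathcal S,\mathbf D\mathcal S\rangle$ for HoMP-LS, and $\alpha=\langle\mathcal G,\mathcal S\rangle/\kappa$ for HoMP-G. Given a seed and one list from Theorem \ref{th:pack}, define
\begin{equation}\label{eq:instance}
\mathcal A_j:=\theta^{j/m}\big(Q^{\lfloor j/m\rfloor}\mathcal G\big)\boxtimes\mathcal P_{j\bmod m},\qquad
\mathbf H:=(\mathbf D\otimes\mathbf I_q)\oplus\kappa\mathbf I_{n-2q},\qquad
\mathcal B:=-\mathbf H^{-1}\sum_{j=0}^{m-1}\mathcal A_j .
\end{equation}

\begin{lemma}\label{le:cycle}
For the cost \eqref{eq:cost} with the data \eqref{eq:instance}, the method has a run with $F(\mathcal W^{(k)})=\theta^{2k/m}F(\mathcal W^{(0)})>0$ for all $k$. If $\beta=1$ and $\mathcal G$ has a unique best atom, this is the only run.
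\end{lemma}
\begin{IEEEproof}
We show by induction that $\nabla F(\mathcal W^{(k)})=\sum_{j=k}^{k+m-1}\mathcal A_j$. This holds for $k=0$. The sum contains each $\mathcal P_a$ once. Its largest coefficient has spectral norm $s=\theta^{k/m}\|\mathcal G\|_2$ and occurs only at $j=k$. In the order of the list, the coefficients form at most two segments, each consisting of decreasing positive multiples of one tensor. Each segment contributes at most $s$ to the sum in \eqref{eq:variation}, and the jump between them contributes at most $2s$. The total is at most $4s$.

By Theorem \ref{th:pack}, the atom $\mathcal S^{(k)}=(Q^{\lfloor k/m\rfloor}\mathcal S)\boxtimes\mathcal P_{k\bmod m}$ satisfies \eqref{eq:select}. Under the uniqueness assumption no other atom does. We have $\mathbf H(\mathcal X\boxtimes\mathcal P)=(\mathbf D\mathcal X)\boxtimes\mathcal P$, so the update subtracts $\theta^{k/m}\alpha\mathbf H\mathcal S^{(k)}$ from the gradient. By \eqref{eq:seed}, this replaces $\mathcal A_k$ by $\mathcal A_{k+m}$ and completes the induction. Finally,
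\[
F(\mathcal W^{(k)})=\tfrac12\langle\nabla F,\mathbf H^{-1}\nabla F\rangle=\tfrac12\langle\mathcal G,\mathbf D^{-1}\mathcal G\rangle\sum_{j=k}^{k+m-1}\theta^{2j/m},
\]
which gives the stated formula.
\end{IEEEproof}

\subsubsection{Tensor completion}
The first lower bound has no missing entries, no ill conditioning and no freedom in the selection step.

\begin{theorem}[Sharp rate for tensor completion]\label{th:tc}
There is a fully observed nonzero tensor in $\mathbb T_n$ on which HoMP-LS with exact selection has a unique run, and
\[
F(\mathcal W^{(k)})=5^{-k/m}F(\mathcal W^{(0)})\qquad\text{for all }k\geq0 .
\]
In particular, $F(\mathcal W^{(k+1)})\geq(1-Cn^{-(N-1)})F(\mathcal W^{(k)})$ at every iteration. HoMP-G generates the same iterates.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal G$ be the symmetric $2\times2\times2$ tensor whose nonzero entries are
\[
\mathcal G_{111}=4,\qquad\mathcal G_{122}=\mathcal G_{212}=\mathcal G_{221}=-1,\qquad\mathcal G_{222}=1 .
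\]
For $N>3$, append the factor $\mathbf e_1$ in the remaining modes. Put $\mathcal E_1:=\mathbf e_1^{\otimes N}$.

Consider an atom $\mathcal S$ with unit factors $(\pm c_i,\pm s_i)$, where $c_i,s_i\geq0$, and let $t=\langle\mathcal E_1,\mathcal S\rangle$. For $i\neq j$ we have $s_is_j\leq1-c_ic_j\leq1-t$. Therefore
\[
\langle\mathcal G,\mathcal S\rangle\leq4t+(c_1+s_1)s_2s_3+s_1s_3+s_1s_2\leq4t+\tfrac72(1-t).
\]
Since $\|\mathcal S-\mathcal E_1\|_F^2=2(1-t)$, this reads
\begin{equation}\label{eq:growth}
\langle\mathcal G,\mathcal S\rangle\leq4-\tfrac14\|\mathcal S-\mathcal E_1\|_F^2 .
\end{equation}
Thus $\|\mathcal G\|_2=4$, and $\mathcal E_1$ is the unique best atom.

In the first three modes, $\mathcal G$ has the cubic form $4x^3-3xy^2+y^3=(x+y)(2x-y)^2$. The rotation
\[
(x,y)\mapsto(-x+2y,\,-2x-y)/\sqrt5
\]
turns it into $\sqrt5\,(y^3-3xy^2)$, which is the cubic form of $\sqrt5\,(\mathcal G-4\mathcal E_1)$. A symmetric tensor is determined by its cubic form. Hence $\mathcal G-4\mathcal E_1=5^{-1/2}Q\mathcal G$, where $Q$ rotates the first three modes.

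With $\mathbf D=\kappa\mathbf I$, this is a seed for both methods and for every $\beta$, with $\theta=5^{-1/2}$. We call it the \emph{cubic seed}. The theorem is the case $\kappa=\beta=1$ of Lemma \ref{le:cycle}.
\end{IEEEproof}

\subsubsection{Multilinear multitask learning}
The next result shows that the losses due to dimension, conditioning and inexact selection in Proposition \ref{pr:upper} can all occur together.

\begin{theorem}[Sharp rate for MLMTL]\label{th:ml}
Let $\kappa\geq1$ and $0<\beta\leq1$. For each of HoMP-LS and HoMP-G, there are a $\kappa$-conditioned MLMTL problem and a run such that
\[
F(\mathcal W^{(k+1)})\geq\exp\Big(-\frac{C\beta^2}{\kappa n^{N-1}}\Big)F(\mathcal W^{(k)})>0\qquad\text{for all }k\geq0 .
\]
If $\beta=1$, the run is unique. If $\kappa=1$, the problem is fully observed completion.
\end{theorem}
\begin{IEEEproof}
Put $\xi=\beta^2/\kappa$. By Lemma \ref{le:cycle} and \eqref{eq:size}, it suffices to find a seed such that $\theta\geq e^{-4\xi}$ and $\mathcal G$ has a unique best atom. If $\xi>1/4$, we use the cubic seed.

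Suppose that $\xi\leq1/4$. Identify $\mathbf x\in\mathbb R^2$ with $\mathbf x\otimes\mathbf e_1^{\otimes(N-1)}$, whose unique best atom is $\mathbf x/\|\mathbf x\|$. Choose $\phi\in(0,\pi/4]$ with $\sin2\phi=\beta$, and take
\[
\mathcal G=(\cos\phi,\sin\phi),\qquad\mathcal S=(\sin\phi,\cos\phi),
\]
so that $\langle\mathcal G,\mathcal S\rangle=\beta$. For HoMP-LS let $\mathbf D={\rm diag}(1,\kappa)$. Then $\alpha=\beta/(\sin^2\phi+\kappa\cos^2\phi)$, and
\[
\mathcal G-\alpha\mathbf D\mathcal S=\theta(\cos\phi,-\sin\phi),\qquad\theta=\frac{\kappa-\tan^2\phi}{\kappa+\tan^2\phi}.
\]
So \eqref{eq:seed} holds with $Q={\rm diag}(1,-1)$ acting in mode $1$. Since $\tan\phi\leq\beta$, we have $\theta\geq(1-\xi)/(1+\xi)\geq e^{-4\xi}$. We call this the \emph{planar seed}.

For HoMP-G let $\mathbf D=\mathbf I$. The vector $\mathcal G-(\beta/\kappa)\mathcal S$ has squared length $\theta^2=1-2\xi+\xi/\kappa\in[e^{-4\xi},1)$. It therefore equals $\theta Q\mathcal G$ for a rotation $Q$ in mode $1$.
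\end{IEEEproof}

\subsubsection{The relaxed update}
HoRMP-LS rescales the current iterate, which couples the $m$ copies of the seed. We weaken this coupling by adding one large rank-one term to the target.

\begin{theorem}[Sharp asymptotic rate for HoRMP-LS]\label{th:rmp}
Let $\kappa\geq1$ and $0<\beta\leq1$. There is $c_*=c_*(N,n,\kappa,\beta)>0$ such that, for every $K$, some $\kappa$-conditioned MLMTL problem has a run of HoRMP-LS with
\[
F(\mathcal W^{(K)})\geq c_*\exp\Big(-\frac{C\beta^2K}{\kappa n^{N-1}}\Big)F(\mathcal W^{(0)})>0 .
\]
If $\kappa=1$, the problem is fully observed completion.
\end{theorem}
\begin{IEEEproof}
Take the seed used for HoMP-LS in Theorem \ref{th:ml}, and put $\lambda:=\theta^{-5}>1$. In this proof, the constants in $O(\cdot)$ may depend on $N,n,\kappa,\beta$, but not on $k$, $K$ or the number $M$ below.

\emph{Perturbing the seed.} For the cubic seed, let $U=\mathbb T_2$ and let $\mathcal S(\mathcal X)$ be a best atom of $\mathcal X$. For the planar seed, let $U=\mathbb R^2$ and let $\mathcal S(\mathcal X)$ be $\mathcal X/\|\mathcal X\|$ rotated through the angle $\pi/2-2\phi$. In both cases $\langle\mathcal X,\mathcal S(\mathcal X)\rangle\geq\beta\|\mathcal X\|_2$. The map
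\[
\Psi(\mathcal X):=\theta^{-1}Q^{-1}\Big(\mathcal X-\frac{\langle\mathcal X,\mathcal S(\mathcal X)\rangle}{\langle\mathcal S(\mathcal X),\mathbf D\mathcal S(\mathcal X)\rangle}\mathbf D\mathcal S(\mathcal X)\Big)
\]
fixes $\mathcal G$. We claim that some norm $|\cdot|$ on $U$ satisfies
\begin{equation}\label{eq:stable}
|\Psi(\mathcal G+\Delta)-\mathcal G|\leq\lambda|\Delta|\qquad\text{for all sufficiently small }\Delta\in U .
\end{equation}
For the cubic seed, let $\mathcal S=\mathcal S(\mathcal G+\Delta)$. By \eqref{eq:growth} and optimality, $\frac14\|\mathcal S-\mathcal E_1\|_F^2\leq\langle\Delta,\mathcal S-\mathcal E_1\rangle$, so $\|\mathcal S-\mathcal E_1\|_F\leq4\|\Delta\|_F$. Hence
\[
\|\Psi(\mathcal G+\Delta)-\mathcal G\|_F=\sqrt5\,\big\|\Delta-(\|\mathcal G+\Delta\|_2-4)\mathcal S-4(\mathcal S-\mathcal E_1)\big\|_F\leq18\sqrt5\,\|\Delta\|_F\leq\lambda\|\Delta\|_F .
\]
For the planar seed, $\Psi$ is smooth near $\mathcal G$ and positively homogeneous of degree one. The vector $Q\Psi(\mathcal X)$ is orthogonal to $\mathcal S(\mathcal X)$, so $\Psi$ sends the polar angle $\phi+t$ to $\phi-t$ for small $t$. Its Jacobian at $\mathcal G$ thus has eigenvalues $1$ and $-1$, and is an isometry for a suitable norm. As $\lambda>1$, this proves \eqref{eq:stable}.

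\emph{The problem.} In \eqref{eq:instance}, replace the target $\mathcal B$ by $\mathcal B+M\mathcal E_n$, where $\mathcal E_n=\mathbf e_n^{\otimes N}$ and $M^2=M_0^2\lambda^{K/m}$. The large number $M_0$ will not depend on $K$. The initial gradient is a direct sum with best atom $-\mathcal E_n$. Selecting it gives $\mathcal W^{(1)}=M\mathcal E_n$.

We show by induction on $0\leq k\leq K$ that $\mathcal W^{(k+1)}=\omega\mathcal E_n+\mathcal V$, where $|\omega-M|\leq1$ and
\begin{equation}\label{eq:perturbed}
\mathcal R:=\mathbf H(\mathcal V-\mathcal B)=\sum_{j=k}^{k+m-1}\theta^{j/m}\big(Q^{\lfloor j/m\rfloor}(\mathcal G+\Delta_j)\big)\boxtimes\mathcal P_{j\bmod m},\qquad
|\Delta_j|\leq\frac{C_*\lambda^{j/m}}{M^2}\sum_{i=0}^{k-1}\lambda^{-i/m}.
\end{equation}
The errors $\Delta_j\in U$ depend on $k$. For $k=0$ they vanish. The estimates in the next two paragraphs only require that $M$ be large and that all errors lie below a small threshold depending on $N,n,\kappa,\beta$. These estimates determine $C_*$. We then choose $M_0$ so that the bound in \eqref{eq:perturbed}, which is $O(C_*M_0^{-2})$, stays below the threshold.

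\emph{Selection.} Write $\mathcal W=\mathcal W^{(k+1)}$ and $s=\theta^{k/m}$. Then $\mathcal R=O(s)$, $\mathcal V=O(1)$ and $\nabla F(\mathcal W)=\kappa(\omega-M)\mathcal E_n+\mathcal R$. The preceding minimization gives $\langle\nabla F(\mathcal W),\mathcal W\rangle=0$, so $\omega-M=O(s/M)$. For small errors, the coefficient with $j=k$ remains strictly largest. Condition \eqref{eq:variation} also remains valid, since it held with $4$ in place of $5$ in Lemma \ref{le:cycle}. Theorem \ref{th:pack} and the direct sum property show that we may select
\[
\mathcal S'=\big(Q^{\lfloor k/m\rfloor}\mathcal S(\mathcal G+\Delta_k)\big)\boxtimes\mathcal P_{k\bmod m}.
\]

\emph{Update.} The minimizer of $F$ on ${\rm span}\{\mathcal W,\mathcal S'\}$ is $\mathcal W-\alpha'(\mathcal S'-\zeta\mathcal W)$, where
\[
\zeta=\frac{\langle\mathcal S',\mathbf H\mathcal V\rangle}{\langle\mathcal W,\mathbf H\mathcal W\rangle}=O(M^{-2}),\qquad
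\alpha'=\frac{\langle\mathcal R,\mathcal S'\rangle}{\langle\mathcal S',\mathbf H\mathcal S'\rangle-\zeta\langle\mathcal S',\mathbf H\mathcal V\rangle}=\frac{\langle\mathcal R,\mathcal S'\rangle}{\langle\mathcal S',\mathbf H\mathcal S'\rangle}+O(sM^{-2}).
\]
The new value of $\omega$ is $M+O(s/M)$. The new $\mathcal R$ stays in $\sum_aU\boxtimes\mathcal P_a$, and differs by $O(sM^{-2})$ from the result of a line search along $\mathcal S'$. That line search replaces the term $j=k$ by a term $j=k+m$ with error $\Psi(\mathcal G+\Delta_k)-\mathcal G$. By \eqref{eq:stable}, this error obeys the bound in \eqref{eq:perturbed}. The remaining difference adds at most $C_*M^{-2}$ to each error, for a suitable $C_*$. The new term $i=k$ in the bound covers this, and the induction is complete.

Finally, $F(\mathcal W^{(K)})\geq F(\mathcal W^{(K+1)})\geq\|\mathcal R\|_F^2/(2\kappa)$, which is at least a constant times $\theta^{2K/m}$. Also $F(\mathcal W^{(0)})=O(M^2)=O(\theta^{-5K/m})$. Their ratio is at least $c_*\theta^{7K/m}$, and $\theta\geq e^{-4\beta^2/\kappa}$ gives the result.
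\end{IEEEproof}

\subsubsection{The orthogonal update}
HoOMP-LS terminates within $n^N$ iterations. Using all the lists of Theorem \ref{th:pack}, we can keep it slow for a constant fraction of this time.

\begin{theorem}[Lower bound for HoOMP-LS]\label{th:omp}
Let $\bar K:=2^rm\geq cn^N$. In each of the following cases there are a problem and a run of HoOMP-LS with
\[
F(\mathcal W^{(k)})\geq\tfrac12\theta^{2k/m}F(\mathcal W^{(0)})>0\qquad\text{for }0\leq k\leq\bar K/2 .
\]
\begin{enumerate}
\item The problem is fully observed completion, $\beta<1$ and $\theta=1-\beta$.
\item The cost is a general $\kappa$-conditioned least squares function with $\kappa>1$, selection is exact, and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In this case the run is unique until it terminates.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Number the lists from $0$ to $2^r-1$. Replace each atom $\mathcal P$ by $\mathbf e_1^{\otimes N}\boxtimes\mathcal P$ in the even-numbered lists, and by $\mathbf e_2^{\otimes N}\boxtimes\mathcal P$ in the odd-numbered ones. Concatenation gives orthonormal atoms $\mathcal S_0,\ldots,\mathcal S_{\bar K-1}$. Set $\mathcal S_j=0$ for $j\geq\bar K$, and
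\[
\mathcal Y_k:=\sum\nolimits_{j\geq k}\theta^{j/m}\mathcal S_j .
\]
For $k<\bar K$, the tensor $\mathcal Y_k-\mathcal Y_{k+m}$ is the direct sum of a final segment of one list and a possibly empty initial segment of the next. Each nonempty segment, padded with zero coefficients, satisfies \eqref{eq:variation}. Hence $\mathcal Y_k-\mathcal Y_{k+m}$ has spectral norm $\theta^{k/m}$ and the unique best atom $\mathcal S_k$.

In case 1), take $\mathcal B=-\mathcal Y_0$. After $\mathcal S_0,\ldots,\mathcal S_{k-1}$ have been selected, the gradient is $\mathcal Y_k$. Splitting it into groups of $m$ consecutive terms gives $\|\mathcal Y_k\|_2\leq\theta^{k/m}/(1-\theta)$. Thus $\mathcal S_k$ satisfies \eqref{eq:select}.

In case 2), let the linear map $J$ send $\mathcal S_j$ to $\mathcal S_{j+m}$ and vanish on the orthogonal complement of these atoms. Put $A=I-\theta J$ and
\[
F(\mathcal W)=\tfrac12(1-\theta)^{-2}\|A^*\mathcal W+\mathcal Y_0\|_F^2 .
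\]
The singular values of $A$ lie in $[1-\theta,1+\theta]$, so $F$ is $\kappa$-conditioned. The map $A^*$ sends ${\rm span}\{\mathcal S_0,\ldots,\mathcal S_{k-1}\}$ onto itself. After these atoms have been selected, we therefore have $A^*\mathcal W^{(k)}+\mathcal Y_0=\mathcal Y_k$. The gradient is a positive multiple of $A\mathcal Y_k=\mathcal Y_k-\mathcal Y_{k+m}$, so exact selection returns $\mathcal S_k$.

In both cases, with $x=\theta^{2/m}$ and $k\leq\bar K/2$,
\[
\frac{F(\mathcal W^{(k)})}{F(\mathcal W^{(0)})}=\frac{\|\mathcal Y_k\|_F^2}{\|\mathcal Y_0\|_F^2}=x^k\,\frac{1-x^{\bar K-k}}{1-x^{\bar K}}\geq\frac{x^k}{1+x^{\bar K/2}}\geq\frac{x^k}2 .
\]
\end{IEEEproof}

Together with Proposition \ref{pr:upper}, this gives the iteration count $\Theta(\min\{n^{N-1}\log(1/\epsilon),n^N\})$, for fixed $\beta$ in case 1) and fixed $\kappa$ in case 2).

\subsection{A class of loss functions}\label{sec:loss}
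Consider the completion cost $F(\mathcal W)=\sum_{\mathbf i\in\Omega}\ell(\mathcal W_{\mathbf i}-\mathcal B_{\mathbf i})$. We assume that $\ell$ is continuously differentiable, $\ell(0)=0$, and $\ell'(t)/t\to1$ as $t\to0$. This covers all the examples listed in \cite{yms}, namely the Huber, generalized Huber, $L_1$--$L_2$, Fair and Cauchy losses.

\begin{corollary}[Lower bound with a general loss]\label{cor:loss}
For every $K$ there is a fully observed nonzero tensor on which every run of HoMP-G with exact selection and $L=1$ satisfies
\[
F(\mathcal W^{(k)})\geq\tfrac12\,5^{-k/m}F(\mathcal W^{(0)})\qquad\text{for }k\leq K .
\]
If $\ell(t)=t^2/2$ near zero, as for the Huber and generalized Huber losses, one tensor works for all $k$.
\end{corollary}
\begin{IEEEproof}
Take the target $t\mathcal B$, with $\mathcal B$ from Theorem \ref{th:tc}, and let $t\downarrow0$. Uniformly on bounded sets, $t^{-1}\nabla F(t\mathcal W)\to\mathcal W-\mathcal B$ and $t^{-2}F(t\mathcal W)\to\frac12\|\mathcal W-\mathcal B\|_F^2$. Each gradient in Theorem \ref{th:tc} has a unique best atom, so by compactness the best atoms of nearby tensors converge to it. By induction, the first $K$ iterates divided by $t$ converge to those of Theorem \ref{th:tc}, however ties are broken. This proves the first claim.

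For the second, the residuals in Theorem \ref{th:tc} decrease in Frobenius norm. For small $t$, all their entries therefore remain in the region where $\ell$ is quadratic, and the two runs coincide.
\end{IEEEproof}

\begin{remark}
The lower bounds concern exact selection and, for $\beta<1$, the worst run allowed by \eqref{eq:select}. They cannot hold for every particular selection rule. For example, selecting the longest mode-$1$ fiber of the residual solves any least squares completion problem within $n^{N-1}$ iterations. By Theorem \ref{th:tc}, the NP-hard exact rule can be slower than this elementary one by a factor of order $\log(1/\epsilon)$. Like the convergence theorems of \cite{yms}, our results concern the training cost and impose no bound on the rank of the target.
\end{remark}

\section{Conclusion}\label{sec:con}
For tensors of order at least three, the factor $1-\Theta(\beta^2/(\kappa n^{N-1}))$ is the worst-case linear rate of HoMP over arbitrarily many iterations. Exact selection lowers the exponent $3N/2-2$ obtained in \cite{yms} to $N-1$, and no further. The relaxed update has the same worst-case asymptotic rate. For fixed $\beta<1$, the orthogonal update can remain this slow for $\Omega(n^N)$ iterations.

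Two cases are not settled here. One is HoOMP-LS with exact selection on completion or MLMTL, since the cost in the second part of Theorem \ref{th:omp} need not have either form. The other is the long-run rate of the particular selection subroutine proposed in \cite{yms}.

\end{document}
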